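# Ranking and Suggesting Popular Items from Counts Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system that suggests its most selected items can lock in the wrong ones when users imitate the suggestions. We ask whether this can be prevented by a rule that sees only the current selection counts, with no record of past suggestions or of the order of selections. We consider a fixed finite set of items and a class of stationary choice models with bandwagon effects, in which the true top set is separated from the other items by an unknown gap $\Delta>0$. Monotone rules that are accurate without imitation inherit the lock-in of the top list. Nevertheless, counts suffice. For every $\gamma>3$, we give a count rule with a read-only random seed that makes $O(\Delta^{-\gamma}\log T)$ wrong suggestions in expectation over $T$ users. The constant depends on $\gamma$ and grows rapidly with the number of items. Over this class of models, no count rule achieves an exponent below 3, whereas rules with memory achieve 2. More generally, we determine, up to subpolynomial factors, the trade-off that count rules face between performance at a fixed gap and performance at the worst gap.

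**Index Terms**—Popularity ranking, suggestion, feedback loop, lock-in, memoryless learning.

## 1 Introduction

We study a system that shows each user a short list of items and then observes the user's selection, which need not come from the list. The system should suggest the items that are truly most popular, that is, those that would be selected most often without suggestions. Tag suggestions, query suggestions, and bestseller lists are examples.

The simplest design keeps one counter per item and suggests the items with the largest counts. Vojnović, Cruise, Gunawardena, and Marbach [17] showed that this rule, called `TOP`, can settle on a wrong set once imitation exceeds a threshold. Their rule `PROP` also uses only counts, but it keeps suggesting unpopular items at a positive rate. Their other remedies store the previous suggestion set or record which selections were unsuggested.

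This leaves a basic question. Are the counts themselves inadequate, or have they only been used in the wrong way? Counts are what public tallies and aggregated logs provide. In voting terms, a rule based on counts treats all ballots alike, whenever they were cast and whatever the voter was shown.

An example suggests that counts are inadequate. Take two items and suggest item 1. In one population, 70 percent of users prefer item 1 and nobody imitates. In another, 40 percent prefer item 1 and half of the users follow the suggestion. Item 1 receives 70 percent of the selections in both, although it is the right suggestion only in the first. A brief experiment would distinguish the populations, but the system has nowhere to store the result.

We show that the result need not be stored. It is enough to run the experiment whenever a difference of counts lies in certain thin bands. A lead that comes from true preference passes through a band, while a lead that comes from imitation stops there. The position of the counts thus retains the outcome. We use this device to learn at a logarithmic cost, and we determine how much is lost, in terms of exponents, by having no other memory.

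Section 2 formulates the problem, Section 3 summarizes the results, and Section 4 reviews earlier work. The algorithms appear in Section 5 and their analysis in Section 6. The longer proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Ranking and Suggesting Items

There are $c$ items, and a suggestion set contains $s$ of them, where $1\le s<c$. At step $t=0,1,\dots$, a user is shown a set $S_t$ and selects one item. Let $V_i(t)$ be the number of selections of item $i$ before step $t$. Items are ranked by these counts, with ties broken by index. The first $s$ items form the *leading set*.

A *count rule* draws $S_t$ from a distribution $f_\omega(\cdot\mid V(t))$. Here $\omega$ is an optional random seed, drawn in advance independently of the users and never modified. The rule knows $t=\sum_iV_i(t)$. It knows neither the choice model nor the total number of users.

### 2.2 User's Choice Model

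A user who is shown $S$ selects item $i$ with probability $P(i\mid S)$, independently of the past. Write
$$d_{ij}(S)=P(i\mid S)-P(j\mid S).$$

We call $P$ a *bandwagon model with top set $S^*$ and gap $\Delta>0$* if $|S^*|=s$ and the following hold for all $i\in S^*$ and $j\notin S^*$. First,
$$d_{ij}(S)\ge\Delta\quad\text{if $S$ contains both or neither of $i,j$.}\tag{1}$$
Second, for every set $A$ of $s-1$ items other than $i$ and $j$,
$$d_{ij}(A\cup\{i\})\ge d_{ij}(A\cup\{j\}),\qquad d_{ij}(A\cup\{i\})+d_{ij}(A\cup\{j\})\ge2\Delta.\tag{2}$$
In words, $i$ beats $j$ when the two are treated alike, and being suggested helps. Items in $S^*$ are called *good* and the others *bad*. A model is *imitation-free* if $P(\cdot\mid S)$ does not depend on $S$.

This class contains both cases singled out in [17]. Let $r_1\ge\dots\ge r_c>0$ be the true popularity distribution, and assume $r_s>r_{s+1}$.

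**Case 1.** With probability $p<1$ the user samples from $r$ restricted to $S$, and otherwise from $r$. Then we can take $\Delta=(1-p)(r_s-r_{s+1})$.

**Case 2.** The user samples from $r$ after the weights of the suggested items are multiplied by $\lambda\ge1$. Then we can take $\Delta=(r_s-r_{s+1})/\lambda$.

Both claims are checked in Appendix A.1.

### 2.3 Performance

A step with $S_t\ne S^*$ is a *mistake*. Let $M(T)$ be the expected number of mistakes in the first $T\ge2$ steps. The average precision of the suggestions is at least $1-M(T)/T$.

We say that a rule *attains* $(\alpha,\beta)$, where $\alpha\ge0$, if for every $\epsilon>0$ and all bandwagon models,
$$M(T)\le K_\Delta T^{\alpha+\epsilon}\qquad\text{and}\qquad\Delta M(T)\le KT^{\beta+\epsilon}.$$
The constants may depend on $c,s,\epsilon$, and the first also on $\Delta$. The exponent $\alpha$ measures the long-run cost at a fixed gap. The exponent $\beta$ measures how soon small gaps are resolved: when $\beta<1$, most suggestions are correct after about $\Delta^{-1/(1-\beta)}$ users.

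## 3 Summary of Results

We first show that the failure of `TOP` is shared by its natural variants. Suppose that a count rule is monotone, or is a continuous function of the selection shares away from ties. If its fraction of mistakes vanishes almost surely without imitation, then it can lock in on every set that is strictly stable for `TOP` (Theorem 1).

We then give two count rules whose fraction of mistakes vanishes in every bandwagon model. The rule `BAND` is a small modification of `TOP` with no seed and no parameters. It makes $O(\Delta^{-1}\sqrt T\log^{3/2}T)$ mistakes (Theorem 2). The seeded rule `GATE` makes $O(\Delta^{-\gamma}\log T)$ mistakes for any chosen $\gamma>3$ (Theorem 3). In Cases 1 and 2, both rules also make the uncorrected counts converge to the true ranking.

Finally, we prove a matching lower bound (Theorem 4). Together, the results show that *a count rule can attain $(\alpha,\beta)$ if and only if*
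$$\beta\ge\tfrac12\qquad\text{and}\qquad\alpha+3\beta\ge2.$$
The two ends of this trade-off are compared below with a rule that has memory. Logarithmic factors are omitted.

| Rule | Mistakes at a fixed gap | Users needed to resolve a gap $\Delta$ |
|---|---|---|
| With memory | $1$ | $\Delta^{-2}$ |
| `BAND` | $\sqrt T$ | $\Delta^{-2}$ |
| `GATE`, $\gamma=3$ | $1$ | $\Delta^{-3}$ |

A count rule can therefore match a rule with memory on either criterion, but not on both.

## 4 Related Work

The closest work is [17], from which we take the problem and the two motivating choice models. Lock-in under reinforcement is classical; see Hill, Lane, and Sudderth [9] and Arthur [2]. Salganik, Dodds, and Watts [13] studied it experimentally. Analytis, Gelastopoulos, and Stojic [1] describe the possible limits of ranking-based processes, and Burghardt et al. [5] and Gelastopoulos et al. [8] give conditions under which an inferior option can prevail. Theorem 1 uses the stable-equilibrium argument of this literature. Schmit and Riquelme [14] prove a related inconsistency result for scores that converge to empirical means, in a different model. Known remedies use additional information, such as the exposure propensities of Schnabel et al. [15] or the interaction histories of Tennenholtz et al. [16]. Our restriction on the state is in the tradition of Cover [6] on testing with finite statistics and of Drakopoulos, Ozdaglar, and Tsitsiklis [7] on learning from a few preceding decisions. Peres et al. [12] show how occasional independent choices break information cascades. The distinguishing feature here is that the state is a tally written by the users, whose response to the rule is unknown and may be nil. The logarithmic benchmark follows Lai and Robbins [10], and doubly exponential epochs are a standard device [3]. An exponent 3 also occurs in the work of Braverman, Garg, and Zamir [4], who show that the memory needed to detect a coin's bias from $n$ tosses changes sharply at bias $n^{-1/3}$. Our Lemma 1 is similar in spirit, but concerns walks with state-dependent drift and is proved directly.

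## 5 Algorithms

### 5.1 A Naive Algorithm

The rule `TOP` always suggests the leading set. It belongs to both of the following classes.

A count rule is *monotone* if, for every seed and every $S$, moving one selection from an item outside $S$ to an item in $S$ never decreases $f_\omega(S\mid V)$.

A count rule is *share-based* if $f_\omega(S\mid V)=g_\omega(S\mid V/t)$, where $g_\omega$ is continuous at each share vector whose $s$th and $(s+1)$th largest entries differ.

Adding uniform exploration at any predetermined rate to a monotone rule keeps it monotone.

### 5.2 Neutral Bands

A *uniform set* is a uniformly random set of $s$ items. Put $w(0)=0$ and $w(t)=\sqrt{10t\ln(ct)}$.

> `BAND` (NEUTRAL BANDS)
>
> *At step $t$, let $S$ be the leading set.*
>
> **If** $h\le V_i-V_j\le h+w(t)$ *for some* $i\in S$, $j\notin S$, *and* $h\in\{0,1,2,4,8,\dots\}$, *suggest a uniform set.*
>
> **Else** *suggest $S$.*

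The bands are wide enough to stop even a lead with no drift. Crossing them is what costs about $\sqrt T$ mistakes.

### 5.3 Gates

A thinner band must actively push against the lead. Give the items ranks $1,\dots,c$ in decreasing order of their counts. A *reverse set* consists of one item sampled with probability proportional to its rank and $s-1$ further items sampled uniformly. The probability of obtaining $S$ is
$$\kappa\sum_{i\in S}\operatorname{rank}(i),\qquad\text{where}\quad\kappa^{-1}=\binom{c-1}{s-1}\frac{c(c+1)}2 .$$
Reverse sets can stop true leads as well as false ones. We therefore alternate them with neutral periods of random length.

**Epochs.** Let $n=\binom cs$ and list the possible suggestion sets as $B_0,\dots,B_{n-1}$. Put $H_e=2^{2^e}$. Epoch $e\ge0$ consists of the steps $H_e\le t<H_{e+1}$. Within it, write
$$H=H_e,\qquad L=L_e=2^{n+4}\log_2H,\qquad z(t)=26\kappa^{-1}\sqrt{Lt}.$$
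The epoch examines the set $B=B_{e\bmod n}$ through its deficit
$$G(t)=\max_{j\notin B}V_j(t)-\min_{i\in B}V_i(t).$$

**Rounds.** Fix $\gamma>2$. Consecutive rounds are scheduled from step $H$ onward. For a round due to start at $t$, put
$$b=\left\lceil\frac{4t}{\kappa H}\right\rceil,\qquad\bar y=\left\lfloor\left(\frac{t}{5b^2L}\right)^{1/\gamma}\right\rfloor .$$
If $\bar y=0$, the epoch has no further rounds. Otherwise, the seed supplies an independent positive integer $Y$ with $\Pr(Y\ge k)=k^{-\gamma}$. The round has *level* $y=\min(Y,\bar y)$ and *size* $a=yb$. It consists of a *neutral phase* of $a^2L$ steps followed by a *reverse phase* of $4abL$ steps.

> `GATE` (GATED TOP LIST)
>
> *Suggest uniform sets at steps 0 and 1. At step $t\ge2$:*
>
> 1. **If** *$t$ is in a round of size $a$ and $H\le G(t)\le H+3aL$, suggest a uniform set in the neutral phase and a reverse set in the reverse phase.*
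> 2. **Else if** *the $s$th and $(s+1)$th largest counts differ by at most $z(t)$, suggest a uniform set.*
> 3. **Else** *suggest the leading set.*

The schedule is determined by the seed, so `GATE` is a count rule.

## 6 Analytical Results

### 6.1 Monotone and Share-Based Rules

Call a set $S$ *self-confirming* if
$$\min_{i\in S}P(i\mid S)>\max_{j\notin S}P(j\mid S).$$

**Theorem 1.** *Consider a monotone or share-based count rule whose fraction of mistakes tends to zero almost surely in every imitation-free bandwagon model. Let $P$ be a choice model with positive entries, and let $S$ be self-confirming for $P$. Then, with positive probability under $P$, the fraction of users who are shown $S$ tends to 1.*

**Proof.** See Appendix A.2. □

In Case 1, a wrong self-confirming set exists whenever $p$ exceeds the threshold of [17, Theorem 1]. No accurate rule in these two classes can raise that threshold.

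### 6.2 Neutral Bands

**Theorem 2.** *In every bandwagon model with gap $\Delta$, the rule `BAND` satisfies*
$$M(T)\le8+\frac{4s(c-s)(\log_2T+3)\sqrt{10T\ln(cT)}}{\Delta}.$$

**Proof.** See Appendix A.3. □

Thus counts suffice at every imitation probability $p<1$. Moreover, `BAND` attains $(1/2,1/2)$.

### 6.3 Gates

**Theorem 3.** *Fix $\gamma>2$. In every bandwagon model with gap $\Delta$, the rule `GATE` has the following properties. The expectation includes the seed, and the constants depend only on $c,s,\gamma$.*

1. ***Fixed gap.***
$$M(T)=\begin{cases}O(\Delta^{-\gamma}\log T),&\gamma>3,\\ O(\Delta^{-3}\log^2T),&\gamma=3,\\ O(\Delta^{-3}\,T^{3/\gamma-1}\log T),&2<\gamma<3.\end{cases}$$
2. ***Worst gap.*** $\Delta M(T)=O(T^{1-1/\gamma}\log T)$.

**Proof.** See Appendix A.4. □

The exponent 3 has a geometric explanation. A neutral experiment that detects a gap $\Delta$ lasts about $\Delta^{-2}$ steps, during which the lead wanders over about $\Delta^{-1}$ values. The experiment therefore occupies about $\Delta^{-3}$ count states. Other populations that pass through those states pay for it too.

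**Corollary 1.** *Under `BAND` or `GATE`, in every bandwagon model, the fraction of mistakes tends to zero and $V(t)/t\to P(\cdot\mid S^*)$ almost surely. In Cases 1 and 2, almost surely, $r_i>r_j$ implies $V_i(t)>V_j(t)$ for all large $t$.*

**Proof.** For a fixed model, $M(T)=O(T^{1-\epsilon})$ for some $\epsilon>0$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ give the first claim. The martingale law of large numbers gives the second. In both cases, $r_i>r_j$ implies $P(i\mid S^*)>P(j\mid S^*)$. □

### 6.4 The Cost of Using Only Counts

We begin with the benchmark for unrestricted rules, which follows from standard arguments.

**Proposition 1.** *Fix $c$ and $s$. Some rule with memory has $M(T)=O(\Delta^{-2}\log T)$ in all bandwagon models. For every rule, the supremum of $M(T)$ over bandwagon models with gap $1/(16s)$ is $\Omega(\log T)$, and the supremum of $\Delta M(T)$ over all bandwagon models is $\Omega(\sqrt T)$.*

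**Proof.** See Appendix A.6. □

Count rules face an additional constraint.

**Theorem 4.** *Fix $1\le s<c$ and $\alpha\ge0$. Suppose that a count rule, possibly seeded, satisfies the following for a constant $K$ and all $T$:*

1. *$M(T)\le KT^\alpha$ in every imitation-free bandwagon model with gap $1/(16s)$;*
2. *$\Delta M(T)\le KT^\beta$ in every bandwagon model with gap $\Delta$, for every $\Delta>0$.*

*Then $\alpha+3\beta\ge2$. For $c=2$, it is enough to assume these bounds for the models of Case 1.*

**Proof.** See Appendix A.5. The main tool is Lemma 1 below. □

**Corollary 2.** *Fix $1\le s<c$. Over bandwagon models, a possibly seeded count rule can attain $(\alpha,\beta)$, with $\alpha\ge0$, if and only if $\beta\ge1/2$ and $\alpha+3\beta\ge2$. In particular, no count rule guarantees $M(T)=O(\Delta^{-\gamma}\log^kT)$ with $\gamma<3$ and $k$ fixed.*

**Proof.** Necessity follows from Proposition 1 and Theorem 4. For sufficiency, use `BAND` if $\alpha\ge1/2$, and otherwise use `GATE` with $\gamma=3/(1+\alpha)$. For the last claim, we may take $\gamma>1$. Since $M(T)\le T$, such a rule would attain $(0,1-1/\gamma)$. □

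The next lemma bounds the effect of changing a walk's drift on a set of states. Let $W_0=0$. From $W_k=x$, the walk moves to $x+1$ with probability $f(k,x)$ and otherwise stays at $x$. Fix a horizon $m$ and barriers $x_0=0,x_1,\dots,x_m$. Let $F(f)$ be the probability that $W_k\ge x_k$ for all $k\le m$.

**Lemma 1.** *If $f$ and $f'$ take values in $[1/8,7/8]$, then*
$$|F(f)-F(f')|\le2\Bigg(\sum_{k<m}\ \sum_{x_k\le x\le k}|f(k,x)-f'(k,x)|^3\Bigg)^{1/3}.$$

**Proof.** Call the walk alive until it violates a barrier. Let $\pi_k(x)$ be the probability of being alive at $x$ at time $k$. Let $h_k(x)$ be the probability of respecting the barriers at times $k,\dots,m$, given $W_k=x$. Two copies of the walk cannot cross without meeting, so $h_k$ is nondecreasing. Hence
$$g_k(x):=h_{k+1}(x+1)-h_{k+1}(x)\ge0,\qquad\frac{\partial F}{\partial f(k,x)}=\pi_k(x)g_k(x).$$

The martingale $1_{\text{alive}}\,h_k(W_k)$ starts at $F$ and ends at a Bernoulli variable. Adding the variances of its increments gives
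$$\sum_{k,x}f(1-f)\,\pi g^2=F-F^2.\tag{3}$$

Now run two independent copies and consider $1_{\text{both alive}}\,h_k(\min(W_k,W_k'))$. Its expectation starts at $F$ and ends at $F^2$. When the copies are apart, their minimum moves as a single walk, so the expected change is zero. When both are at $x$, the minimum rises with probability $f^2$ instead of $f$. Adding these losses gives
$$\sum_{k,x}f(1-f)\,\pi^2g=F-F^2.\tag{4}$$

Since $f(1-f)\ge7/64$, equations (3) and (4) and the Cauchy–Schwarz inequality yield $\sum(\pi g)^{3/2}\le16/7$. Thus $\|\nabla F\|_{3/2}\le2$, and the gradient vanishes below the barriers. Apply Hölder's inequality along the segment from $f$ to $f'$. □

## 7 Concluding Remarks

In bandwagon models with a positive gap, avoiding lock-in requires no record of past suggestions. Counts are enough to reach the optimal logarithmic growth of mistakes, at the cost of essentially one additional power of the inverse gap.

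Our results determine exponents for a fixed set of items. The constant for `BAND` is moderate, but that for `GATE` is exponential in $\binom cs$, so `GATE` is not a practical design as it stands. We do not know whether its seed is necessary. For $c>2$, the lower bound uses models in which imitation affects only one pair of items. Whether the additional counts permit a better exponent within Case 1 alone remains open.

## Appendix

### A.1 Preliminaries

**The two cases.** In Case 1, put $v_S=1-p$ and $\psi(x)=px/(r_A+x)$, where $r_A=\sum_{l\in A}r_l$. In Case 2, put
$$v_S=\frac1{1+(\lambda-1)r_S}\ge\frac1\lambda,\qquad\psi(x)=\frac{(\lambda-1)x}{1+(\lambda-1)(r_A+x)}.$$
In both cases, $d_{ij}(S)\ge v_S(r_i-r_j)$ when $S$ contains both or neither of $i,j$. This gives (1). Also,
$$d_{ij}(A\cup\{i\})=v_{A\cup\{i\}}(r_i-r_j)+\psi(r_i),\qquad d_{ij}(A\cup\{j\})=v_{A\cup\{j\}}(r_i-r_j)-\psi(r_j).$$
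The second part of (2) follows because $\psi$ is nondecreasing. The first follows because $P(l\mid S)\ge r_l$ for $l\in S$ and $P(l\mid S)\le r_l$ otherwise.

**Drift.** The drift of a process is its expected increment given the seed and the past. For good $i$ and bad $j$, let $\sigma_{ij}=\max_Sd_{ji}(S)$.

**Lemma 2.** *The drift of $V_i-V_j$ is at least $\Delta$ under a uniform set, and under any fixed set that contains $i$ or omits $j$. If $V_j>V_i$, its drift under a reverse set is at least $\max(\Delta,\kappa\sigma_{ij})$.*

**Proof.** Pair each set $A\cup\{i\}$ with $A\cup\{j\}$, and call the corresponding drifts $d^+$ and $d^-$. By (2), $d^+\ge\max(\Delta,-d^-)$. Together with (1) and (2), this proves the first statement.

Under a reverse set with $V_j>V_i$, the two sets have probabilities $w^+\ge w^-+\kappa$. They contribute
$$w^-(d^++d^-)+(w^+-w^-)d^+.$$
This is at least $(w^++w^-)\Delta$ and at least $-\kappa d^-$. Unpaired sets satisfy (1). Finally, if $\sigma_{ij}>0$, then $\sigma_{ij}=-d^-$ for some $A$. □

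**Noise.** The *noise* of $V_i-V_j$ over $u$ given consecutive steps is its increment minus the sum of its drifts. By the Azuma–Hoeffding inequality,
$$\Pr\big(|\text{noise}|>\sqrt{\ell u}\big)\le2\exp(-\ell/2).\tag{5}$$
We repeatedly use the inequality $\sqrt{\ell u}-\sigma u\le\ell/(4\sigma)$ for $\sigma>0$.

### A.2 Proof of Theorem 1

Let $\rho=P(\cdot\mid S)$. For a small closed ball $U$ around $\rho$ in the simplex, put
$$\epsilon_t=\max\{1-f_\omega(S\mid V):\ \textstyle\sum_iV_i=t,\ V/t\in U\},$$
with $\epsilon_t=0$ if there is no such $V$. We claim that $\sum_{u<t}\epsilon_u=o(t)$ for almost every seed.

For a monotone rule, obtain $r$ from $\rho$ by slightly lowering every entry in $S$ and raising every other entry. Keep $S$ as its top set. Choose $U$ and a ball $U'$ around $r$ so that every point of $U$ exceeds every point of $U'$ on $S$ and is smaller off $S$. In the imitation-free model $r$, monotonicity gives
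$$\epsilon_t\le\Pr(S_t\ne S\mid\omega)+\Pr(V(t)/t\notin U').$$
The claim follows from the hypothesis and bounded convergence.

For a share-based rule, apply the hypothesis to a countable dense set of points $r\in U$. Continuity gives $g_\omega(S\mid r)=1$ at these points, and hence throughout $U$.

Fix a seed for which the claim holds, and let $\eta$ be the radius of $U$ in the maximum norm. For any $t_0$, the event $\|V(t_0)-t_0\rho\|\le1$ has positive probability under $P$. Condition on it. Up to and including the first exit of $V(t)/t$ from $U$,
$$\|V(t)-t\rho\|\le1+\sum_{u<t}\epsilon_u+\|Z_t\|,$$
where $Z$ is a martingale with bounded increments and $Z_{t_0}=0$.

For large $t_0$, the first two terms total at most $\eta t/2$ for all $t\ge t_0$. By Azuma's inequality and a union bound, the same holds for the third term with probability at least $1/2$. On this event the shares never leave $U$. The martingale law of large numbers then shows that $S$ is suggested at all but $o(t)$ steps. □

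### A.3 Proof of Theorem 2

Say that $t\ge1$ fails if the noise of some pair over some interval ending at $t$ exceeds $w(t)$ in absolute value. By (5), this has probability at most $c^{-3}t^{-4}$. Let $\tau$ be the last failing time, or 1 if there is none. Then $\mathbb E\tau^2\le2$. Let $h$ be the power of two in $[\tau,2\tau)$.

Fix good $i$ and bad $j$, and put $X=V_j-V_i$. Whenever $h\le X(t)\le h+w(t)$, the rule suggests either a uniform set or a set that contains $i$ or omits $j$. By Lemma 2, the drift of $X$ is then negative. We have $X(\tau)\le h$. If $X(t)>h+w(t)$ for a first $t>\tau$, the noise since the last visit to $h$ would exceed $w(t)$. Hence
$$X(t)\le h+w(t)\qquad\text{for all }t\ge\tau.$$

For $t\ge h^2$ we have $w(t)\ge h$, so the bands at $0$ and $h$ cover $[0,h+w(t)]$. A wrong leading set therefore triggers a uniform set. From step $h^2$ on, every difference between a good and a bad item has drift at least $\Delta$.

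At a mistake in $[h^2,T)$, some such difference lies in $[-2w(T),0]$, or in $[h',h'+w(T)]$ for some $h'\in\{0,1,2,4,\dots\}$ below $T$. There are $s(c-s)$ pairs and at most $\log_2T+3$ intervals. Two visits of one pair to one interval are at most $3w(T)/\Delta$ steps apart, so there are at most $4w(T)/\Delta$ such visits. Adding $\mathbb Eh^2\le8$ completes the proof. □

### A.4 Proof of Theorem 3

Call a step a *gate step* if line 1 applies, and a *tie step* if line 2 applies. A *reverse step* is a gate step in a reverse phase. The definitions imply that a round starting at $t$ satisfies
$$5b^2L\le\text{length}\le5a^2L\le t\le\frac{H^2}{80L}.\tag{6}$$
The last inequality follows from $5b^2L\le t$ and $b\ge4t/H$. In particular, the round ends by $2t$, and all rounds of epoch $e$ end before $H_{e+1}/2$.

Let $E_e$ be the event that every pair has absolute noise at most $\sqrt{L_eu}$ over every interval of $u$ steps in $[0,H_{e+1}]$. By (5),
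$$\Pr(E_e^c)\le c^2H_e^{\,4-2^{n+3}}.\tag{7}$$

#### A.4.1 Removal of False Leads

Let $G^*=\max_{j\notin S^*}V_j-\min_{i\in S^*}V_i$.

**Lemma 3.** *Suppose that $B=S^*$ in epoch $e$ and that $E_e$ holds. At the time $t_f$ at which the schedule finds $\bar y=0$, we have $G^*(t_f)\le z(t_f)/2$.*

**Proof.** We show that if $G\le H+bL$ at the start of a round, then $G\le H+3aL$ throughout it and $G\le H+bL$ at its end. This can be iterated, since $G(H)\le H$ and $b$ is nondecreasing.

Let the round start at $t$. Let $u$ be a time in the round or at its end, and assume inductively that $G\le H+3aL$ on $[t,u)$. Consider $X=V_j-V_i$ with $i$ good, $j$ bad, and $X(u)>H$. By (6),
$$H<\sigma_{ij}u+\sqrt{Lu}\le\sigma_{ij}u+H/2.$$
Since $u\le2t$, this gives $\kappa\sigma_{ij}\ge1/b$.

Let $u'\ge t$ be the earliest time such that $X\ge H$ on $[u',u]$. Then $X(u')\le H+bL$, and $X(u')=H$ if $u'>t$. All steps in $[u',u)$ are gate steps. If $k$ of them are reverse steps, Lemma 2 gives
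$$X(u)\le X(u')+aL+\sqrt{Lk}-k/b\le H+3aL.\tag{8}$$

Now let $u$ be the end of the round. If $k=4abL$, the middle expression in (8) is at most $H$. Otherwise $u'$ lies inside the reverse phase. The term $aL$, which bounds the contribution of the neutral steps to the noise, can then be dropped, and $X(u)\le H+bL/4$. This proves the assertion about rounds.

At $t_f$ we have $t_f<5b^2L$ and $b\le5t_f/(\kappa H)$, so $H\le12\kappa^{-1}\sqrt{Lt_f}$. The last round, if there was one, had $bL\le\sqrt{Lt_f}$. Thus $G(t_f)\le13\kappa^{-1}\sqrt{Lt_f}$. □

Once $G^*(t_0)\le z(t_0)/2$, the inequality $G^*(t)\le z(t)$ persists through all successive epochs, starting with that of $t_0$, whose events $E_e$ hold. Indeed, while it holds, line 3 can suggest only $S^*$. Each $X=V_j-V_i$ as above then has negative drift whenever it is positive. By induction,
$$X(t)\le\max(X(t_0),1)+\sqrt{Lt}\le z(t).$$
The starting condition always holds at $t_0=2$.

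Call epoch $e\ge1$ *regular* if $E_{e'}$ holds for $\max(0,e-n-1)\le e'\le e$. Any $n$ consecutive epochs include one with $B=S^*$. Hence $G^*\le z$ throughout a regular epoch and its predecessor.

A failure of $E_e$ affects only epochs that end by time $H_e^{2^{n+2}}$. By (7), irregular epochs contribute at most
$$c^2\sum_eH_e^{\,4-2^{n+2}}\le c^2\tag{9}$$
expected mistakes.

#### A.4.2 Passage through a Gate

Fix a regular epoch. All times below lie in it unless stated otherwise. Put
$$\Lambda=L/\Delta,\qquad T_0=K_0L\Delta^{-\gamma}.$$
Choose the constant $K_0\ge5\cdot20^\gamma$ so large that $z(u)\le\Delta u/16$ for $u\ge T_0$.

Let $D=V_i-V_j$ with $i$ good and $j$ bad. In this epoch and its predecessor, $D\ge-z$. Its drift is at least $\Delta$, except possibly at reverse steps with $D\ge0$. For $u\ge T_0$, it therefore cannot stay negative throughout $[u/2,u]$. Considering its last nonnegative value gives
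$$D(u)\ge-1-\frac L{4\Delta}\ge-\frac\Lambda2.\tag{10}$$

If $B=S^*$, a gate step at $u\ge T_0$ would require $H\le\Lambda/2$. Then (6) would give $u\le L/\Delta^2<T_0$. So there is no such step.

Suppose now that $B\ne S^*$, and define
$$G'=\max\{V_i-V_j:\ i\in S^*\setminus B,\ j\in B\setminus S^*\}.$$
By (10), $-\Lambda/2\le G'\le G\le G'+\Lambda$ from time $T_0$ on. Thus, if $u\ge T_0$ and $[u,u')$ contains no reverse step,
$$G(u')\ge G(u)+\tfrac12\Delta(u'-u)-2\Lambda.\tag{11}$$

Call a round *late* if it starts at or after $T_0$, and *long* if $a\ge10/\Delta$. Rounds that are not late end by $2T_0$. Define two times, either of which may fail to exist:

- $u_1$ is the first step in a late round with $G\ge H$.
- $u_2$ is the first step at or after $u_1$ that lies in a long round with at least $10aL/\Delta$ neutral steps remaining.

Either $u_2=u_1$, or $u_2$ is the start of the next long round. There are no gate steps while $G<H$, so (11) gives $G\ge H-3\Lambda$ from $u_1$ on.

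**Lemma 4.** *No reverse step occurs at or after $u_2$. Let $a$ be the size of the round containing $u_2$. A gate step $u\ge u_2$ in a round of size $a'$ satisfies*
$$u-u_2<8\max(a,a')L/\Delta.$$

**Proof.** Put $a''=\max(a,a')$, so that $5\Lambda\le a''L/2$. Assume inductively that $[u_2,u)$ contains no reverse step. By (11),
$$G(u)\ge H-5\Lambda+\tfrac12\Delta(u-u_2).$$
This exceeds $H+3a'L$ if $u-u_2\ge8a''L/\Delta$.

If $u$ is in a reverse phase, then $u-u_2\ge10aL/\Delta$. If also $a'>a$, its round is a later long round, and $u-u_2\ge a'^2L\ge10a'L/\Delta$. So $u$ is not a gate step. □

Let $\mu=\lceil\max(T_0,H/\Delta)\rceil$. We claim that all gate steps precede $32\mu$. If the rounds continue until $8\mu$, then (11), applied from $2\mu$, shows that $u_1\le8\mu$. Every round starting after $8\mu$ is long. Hence, by $16\mu$, either the rounds have ended or $u_2$ has occurred. By Lemma 4 and (6), a gate step $u\ge u_2$ satisfies $u-u_2<8\sqrt{Lu}/\Delta\le u/2$. This proves the claim.

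#### A.4.3 Expected Duration of a Passage

Let $[u_1,u_1+N)$ be the shortest interval starting at $u_1$ that contains all gate steps before $T$ in late rounds. Set $N=0$ if there are none. Define
$$R=\begin{cases}1,&\gamma>3,\\ \log T,&\gamma=3,\\ (\Delta^2T)^{3/\gamma-1},&2<\gamma<3.\end{cases}$$

**Lemma 5.** $\mathbb E[N\,1_{\text{regular}}]=O(T_0+L\Delta^{-2}R)$.

**Proof.** The bound is immediate if $B=S^*$ or $H/\Delta\le T_0$. Otherwise, call a round *relevant* if it is late and starts before $\min(T,32\mu)$. Relevant rounds have $b=O(1/\Delta)$.

Define the following on all sample paths, using only relevant rounds and taking a quantity to be zero when the required time or round does not exist.

- $N_1=10aL/\Delta+4abL+1$, for the round containing $u_1$.
- $N_2$ is the total length of the rounds starting after $u_1$, up to and including the first long one.
- $N_3$ is the sum of $8aL/\Delta$ over the rounds that start after $u_2$ and within $a^2L$ steps of it, where $a$ is each round's own size.

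Unless $u_2=u_1$, the round containing $u_1$ ends within $N_1-1$ steps of $u_1$. Lemma 4 therefore gives $N\le N_1+N_2+N_3$ in a regular epoch.

We bound the three expectations without conditioning on regularity. Reveal each variable $Y$ at the start of its round. It is independent of the preceding history.

*The term $N_2$.* Since $\mathbb EY^2<\infty$, a round has conditional expected length $O(b^2L)$. If $b\Delta\ge10$, it is certainly long. Otherwise it is long with probability at least $(b\Delta/20)^\gamma$. The cap $\bar y$ does not interfere, because
$$5b^2L\left(\frac{20}{b\Delta}\right)^\gamma\le T_0.$$
In either case, the conditional expected length is $O(T_0)$ times the conditional probability of being long. Summing up to the first long round gives $\mathbb EN_2=O(T_0)$.

*The terms $N_1$ and $N_3$.* Condition on a history that fixes a time $u$. Among the relevant rounds whose variables $Y$ are still unrevealed, let $\Sigma(u)$ be the total size of those whose start $t$ satisfies
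$$u/2\le t\le2u,\qquad|t-u|\le5a^2L.$$
Every round starting in $[u/2,2u]$ has $b$ within a factor 2 of $b_u=\lceil4u/(\kappa H)\rceil$.

A counted round with level in $[k,2k)$ must start within $O(k^2b_u^2L)$ steps of $u$. By (6), only $O(k^2)$ rounds start in that part of $[u/2,2u]$. Each has level at least $k$ with conditional probability at most $k^{-\gamma}$. Levels are at most $(T/b_u^2)^{1/\gamma}$. Summing over powers of two $k$ up to this value gives
$$\mathbb E\,\Sigma(u)=O\Big(b_u\sum_kk^{3-\gamma}\Big)=O(R/\Delta).\tag{12}$$
Here we used $b_u=O(1/\Delta)$, which holds whenever a relevant round can be counted. For $\gamma<3$, the middle expression is $O(b_u^{3-6/\gamma}T^{3/\gamma-1})$, and $3-6/\gamma>0$.

For $N_3$, condition on the history at the stopping time $u_2$. By (6), the rounds counted in $N_3$ start before $2u_2$. Hence $N_3\le8L\Sigma(u_2)/\Delta$.

For $N_1$, condition on the history before the first late round. Continue the counts from there using only lines 2 and 3. This trajectory is independent of the variables $Y$ of the late rounds, and it can be coupled to agree with the actual trajectory until $G\ge H$. Conditioning on it fixes the only possible value $u$ of $u_1$. The round containing $u$, if relevant, is counted in $\Sigma(u)$. Hence $N_1=O(L\Sigma(u)/\Delta)$.

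Both expectations are $O(L\Delta^{-2}R)$ by (12). □

#### A.4.4 Counting the Mistakes

In a regular epoch, every mistake is a gate step or a tie step. Consider a tie step $u$ with $4T_0\le u<T$. Some difference $D$ between a good and a bad item satisfies $D(u)\le z(u)$.

The rounds of the preceding epoch, and the rounds of this epoch that are not late, end by $u/2$. Thus all reverse steps in $[u/2,u)$ belong to $[u_1,u_1+N)$. If there are $k$ of them, then
$$z(u)\ge D(u)\ge-z(u)+\Delta\lfloor u/2\rfloor-2k-\sqrt{Lu}.$$
It follows that $k\ge\Delta u/8$, so $u_1<u\le8N/\Delta$. If $u\ge u_1+N$, the same estimate started at $u_1+N$ gives $u-u_1-N\le3z(u)/\Delta$.

The number of mistakes before $T$ in this epoch is therefore
$$O\Big(T_0+N+\Delta^{-1}\sqrt{L\min(T,N/\Delta)}\Big).\tag{13}$$
We now use (9), Lemma 5, and $\sum_{e:H_e\le T}L_e=O(\log T)$. The steps before epoch 1 add at most four mistakes.

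**Item 1.** The last term of (13) is at most $N+L\Delta^{-3}$. Hence
$$M(T)=O\big((\Delta^{-\gamma}+\Delta^{-3}+\Delta^{-2}R)\log T\big),$$
which gives all three cases.

**Item 2.** If $\Delta\le T^{-1/\gamma}$, use $M(T)\le T$. Otherwise, (13) gives
$$\Delta M(T)=O\big((\Delta^{1-\gamma}+R/\Delta+\sqrt T)\log T\big).$$
In this range, $\Delta^{1-\gamma}\le T^{1-1/\gamma}$ and $R/\Delta=O(\sqrt T)$. □

### A.5 Proof of Theorem 4

#### A.5.1 Reduction to a Walk

Put $q=1/(2s-1)$, and define a model $P[p_+,p_-]$ as follows. Whatever is suggested, each of the items $1,\dots,s-1$ has probability $2q$, the pair $\{s,s+1\}$ has total probability $q$, and the other items have probability zero. A selection in the pair goes to item $s$ with probability

- $p_+$ if $s$ is suggested and $s+1$ is not;
- $p_-$ if $s+1$ is suggested and $s$ is not;
- $(p_++p_-)/2$ otherwise.

Let $S^+=\{1,\dots,s\}$ and $S^-=\{1,\dots,s-1,s+1\}$. We use two families.

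For $0.6\le v<1$, the model $P[v,v]$ is imitation-free, with top set $S^+$ and gap $q/8\ge1/(16s)$.

For $0<|\delta|\le1/8$, the model $P_\delta=P[3/4,1/4+\delta]$ is a bandwagon model with gap $q|\delta|$. Its top set is $S^+$ if $\delta>0$ and $S^-$ if $\delta<0$. Conditions (1) and (2) are immediate for the pair $\{s,s+1\}$. Every other good–bad difference is at least $q/8$, and is not decreased by suggesting the good item in place of the bad one.

For $c=2$, all these models belong to Case 1, with $p=p_+-p_-$ and $r_1=p_-/(1-p)$.

Let $\xi$ consist of the seed, the times of the selections in the pair, and all selections outside the pair. Its law is the same in all these models. Let $W_k$ count the selections of item $s$ among the first $k$ selections in the pair.

Given $\xi$, the values $k$ and $W_k$ determine the count vector just before the next selection in the pair. Thus $W$ is a walk as in Lemma 1, with upward probability
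$$p_+-(p_+-p_-)\varphi(k,x).$$
Here $\varphi$ is the probability that $s+1$ is suggested without $s$, plus half the probability that both or neither are suggested. It depends on $\xi$ but not on the model. Moreover, $\varphi$ is at most the probability of not suggesting $S^+$, and $1-\varphi$ is at most the probability of not suggesting $S^-$.

The first $k$ selections in the pair occur within $\lceil2k/q\rceil$ steps, except with probability at most $\exp(-k/4)$. Hence, when the top set is $S^+$,
$$\mathbb E\sum_{l<k}\varphi(l,W_l)\le M(\lceil2k/q\rceil)+2.\tag{14}$$
When it is $S^-$, the same holds with $1-\varphi$.

#### A.5.2 Consequences of the Hypotheses

In $P[v,v]$, the variable $W_l$ is binomial and independent of $\xi$. For $2l/3\le x\le l$,
$$\int_{0.6}^1\binom lxv^x(1-v)^{l-x}\,dv=\frac{\Pr(\mathrm{Bin}(l+1,0.6)\le x)}{l+1}\ge\frac{c_0}{l+1},$$
where $c_0>0$ is absolute. Integrating (14) over $v$ and using hypothesis 1 gives
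$$\mathbb E\sum_{l<k}\ \sum_{2l/3\le x\le l}\varphi(l,x)=O(k^{1+\alpha}).\tag{15}$$

In $P_\delta$, the upward probability is
$$f_\delta=\tfrac34-(\tfrac12-\delta)\varphi\in[\tfrac18,\tfrac34].$$
For $\delta>0$ it is at least $3/4-\varphi$. For $\delta<0$ it is at most $1/4+(1-\varphi)$. Apply Markov's inequality to (14), using hypothesis 2, and apply Doob's inequality to the martingale part of $W$. For $0<\delta\le1/8$ we obtain
$$P_\delta\big(W_l<2l/3\text{ for some }k\le l\le2k\big)=O(k^{\beta-1}/\delta+1/k),\tag{16}$$
$$P_{-\delta}\big(W_k\ge2k/3\big)=O(k^{\beta-1}/\delta+1/k).\tag{17}$$

#### A.5.3 Reversing the Gap

Suppose that $\alpha+3\beta<2$. Choose $\theta$ with
$$\frac{1+\alpha}3<\theta<1-\beta,$$
and put $k_m=2^m$ and $\delta_m=k_m^{-\theta}$.

Fix a large $m_0$. Let $Q_\delta$ be the law, averaged over $\xi$, of the walk that uses $f_{\delta_{m_0}}$ for its first $k_{m_0}$ steps and $f_\delta$ afterward. For $m\ge m_0$, let
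$$A_m=\{W_l\ge2l/3\text{ for all }k_{m_0}\le l\le k_{m+1}\}.$$

Since $f_\delta$ is nondecreasing in $\delta$, the walk under $Q_{\delta_m}$ can be coupled to stay at or above the walk under $P_{\delta_m}$. By (16), it violates the barrier during $[k_m,k_{m+1}]$ with probability at most
$$\epsilon_m=O(k_m^{\beta-1+\theta}+1/k_m).$$

Next, apply Lemma 1 conditionally on $\xi$. Using $\varphi^3\le\varphi$, Jensen's inequality, and (15), we find that for $|\delta|\le\delta_m$,
$$|Q_\delta(A_m)-Q_{\delta_m}(A_m)|\le\eta_m=O\big(k_m^{(1+\alpha)/3-\theta}\big).$$

Both error sequences are summable, and their constants do not depend on $m_0$. Choose $m_0$ so that $\delta_{m_0}\le1/8$ and $\sum_{m\ge m_0}(\epsilon_m+\eta_m)\le1/2$. We have $Q_{\delta_{m_0}}(A_{m_0})\ge1-\epsilon_{m_0}$ and
$$Q_{\delta_{m+1}}(A_{m+1})\ge Q_{\delta_m}(A_m)-\eta_m-\epsilon_{m+1}.$$
Iterating, and then replacing $\delta_m$ by $-\delta_m$, gives $Q_{-\delta_m}(A_m)\ge1/2$ for all $m\ge m_0$.

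The laws $P_{-\delta_m}$ and $Q_{-\delta_m}$ differ only in the first $k_{m_0}$ transitions, and every transition has probability at least $1/8$. Therefore
$$P_{-\delta_m}(A_m)\ge\tfrac12\,8^{-k_{m_0}}\qquad\text{for all }m\ge m_0.$$
By (17), the left side tends to zero as $m\to\infty$. This is a contradiction. □

### A.6 Proof of Proposition 1

For the upper bound, use the epochs of Section 5.3 and start fresh counters in each. Suggest uniform sets until, after $u$ steps, the $s$th and $(s+1)$th largest fresh counts differ by more than $\sqrt{Lu}$. Then keep their leading set for the rest of the epoch. On $E_e$, this set is $S^*$ and is found within $4L/\Delta^2+1$ steps. Sum over the epochs and use (7).

For the lower bounds, take two models with top sets $S^+$ and $S^-$ and expected mistake counts $M_+$ and $M_-$. Let $\mathcal D$ be the Kullback–Leibler divergence of the first law of the $T$-step history from the second. The Bretagnolle–Huber inequality [11, Theorem 14.2] says that the two error probabilities of any test sum to at least $\exp(-\mathcal D)/2$. Testing whether $S^+$ is suggested at least $T/2$ times gives
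$$M_++M_-\ge\frac T4\exp(-\mathcal D).$$

The models $P[3/4,3/4]$ and $P_{-1/8}$ agree whenever $S^+$ is suggested. For them, the chain rule gives $\mathcal D=O(M_+)$, and hence $\max(M_+,M_-)=\Omega(\log T)$.

For $P_\delta$ and $P_{-\delta}$ with $\delta=1/(8\sqrt T)$, it gives $\mathcal D=O(1)$. Hence $q\delta\max(M_+,M_-)=\Omega(\sqrt T)$. □
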